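\documentclass{amsart}
\usepackage{amssymb,mathrsfs}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Convergence of SPG for rank minimization]{A short, corrected convergence
proof for the smoothing proximal gradient algorithm in matrix rank minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the smoothing proximal gradient (SPG) algorithm of Yu and Zhang for a
convex Lipschitz loss with a rank penalty. The main theorem of their preprint
asserts that bounded iterates converge to a lifted stationary point of the
capped-$\ell_1$ relaxation. This is false as stated, even for $1\times1$ matrices.
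We derive correct versions from one convexity inequality. The original iterates
always converge, with no boundedness assumption, and we bound the stationarity
error of the limit sharply up to a factor $\sqrt2$. After one exponent in the
algorithm is changed from $1$ to $2$, every accumulation point is lifted
stationary, and the asserted theorem holds for all semialgebraic losses. Finally,
we show that no rule for updating the smoothing parameter makes it hold for all
convex Lipschitz losses.
\end{abstract}

\keywords{rank minimization, smoothing method, lifted stationary point}
\subjclass[2020]{15A83, 90C26, 65K05}
\maketitle

\section{Introduction}

Low-rank models are a standard tool for recovering a matrix from incomplete or
corrupted data. This paper concerns the problem
\begin{equation}\label{l0}
\min\ \F_{\ell_0}(X):=f(X)+\lambda\rank(X),
\end{equation}
where $X\in\R^{m\times n}$, $n\le m$, $\lambda>0$, and
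$f:\R^{m\times n}\to[0,\infty)$ is convex. In robust matrix recovery, matrix
completion and robust principal component analysis, $f$ is the $\ell_1$ norm of an
affine map. Such a loss is nonsmooth and semialgebraic.

For sparse vectors, Bian and Chen \cite{BC} combined the capped-$\ell_1$ penalty
with an SPG algorithm and proved that the whole sequence converges. Yu and Zhang
\cite{YZ} carried the method over to \eqref{l0} through the relaxation
\begin{equation}\label{lc}
\min\ \F(X):=f(X)+\lambda\Phi(X),\qquad
\Phi(X)=\sum_{i=1}^n\min\{1,\sigma_i(X)/\nu\}.
\end{equation}
Their main result \cite[Theorem 3.9]{YZ} says that a bounded SPG sequence
converges to a lifted stationary point of \eqref{lc}.\footnote{We refer throughout
to the preprint of March 2021. We have not consulted the journal version (Comput.
Optim. Appl. 81, 2022). As we recall it, its abstract claims only stationarity of
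accumulation points.} For other variable smoothing methods, whole-sequence
convergence under Kurdyka--\L ojasiewicz assumptions was recently proved by Tao
\cite{T2} and by Xu, Li and Pong \cite{XLP}, and Tao \cite{T1} gave
counterexamples in their absence. Those works use prescribed smoothing schedules,
whereas the schedule of SPG is adaptive.

The theorem of Yu and Zhang cannot be proved at its stated strength, because it is
false. SPG keeps its smoothing parameter $\mu_k$ when an energy drops by at least
$\alpha\mu_k^q$, with $q=1$ in \cite{YZ}. The choice $q=2$ is the test of
\cite{BC}. We obtain the following.
\begin{itemize}
\item For $q=1$ the iterates always converge to an approximately lifted stationary
point (Theorem \ref{main}(i)). Exact stationarity can fail for every choice of the
parameters (Proposition \ref{ex1}).
\item For $q=2$ all accumulation points are lifted stationary (Theorem
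\ref{main}(ii)). If $f$ is semialgebraic, as are all the concrete losses in
\cite{YZ}, the full conclusion of their theorem holds (Theorem \ref{whole}).
\item Some extra hypothesis on $f$ is unavoidable, however $\mu_k$ is updated
(Proposition \ref{ex2}).
\end{itemize}

The simplification comes from comparing each step with a convex majorant of the
objective (Lemma \ref{key}). As a result, Theorem \ref{main} uses no formula for
the proximal step, no subdifferential of a nonconvex function, no gradient
consistency and no boundedness. All four enter the analysis in \cite{YZ}. Theorem
\ref{whole} needs one more lemma and the \L ojasiewicz inequality. We also include
a short proof, at full strength, of the exactness of the relaxation
\cite[Theorem 2.5]{YZ}. No result of \cite{YZ} is used.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_*$ for the
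nuclear norm. The vector $\sigma(X)$ lists the singular values in nonincreasing
order, and $\sigma_0=\infty$, $\sigma_{n+1}=0$. The $m\times n$ matrix with
diagonal $x$ is $\mathscr D(x)$. The set $\mathcal M(X)$ consists of the pairs
$(U,V)$ of orthogonal matrices with $X=U\mathscr D(\sigma(X))V^T$, and $u_i,v_i$
are their columns. We use three classical facts; see \cite{Bh} for the first two
and \cite{W} for the third.
\begin{itemize}
\item[(F1)] $\|\sigma(X)-\sigma(Y)\|\le\|X-Y\|$.
\item[(F2)] $\sum_{i\le r}\sigma_i(Y)$ is the maximum of
$\langle\sum_{i\le r}a_ib_i^T,Y\rangle$ over orthonormal families $(a_i)$ and
$(b_i)$. It is attained at leading singular vectors of $Y$.
\item[(F3)] If $\rank X=p$ and $(U,V)\in\mathcal M(X)$, then $\partial\|X\|_*$
consists of the matrices
$U\left(\begin{smallmatrix}I_p&0\\0&T\end{smallmatrix}\right)V^T$ with $T$ of
spectral norm at most $1$.
\end{itemize}

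\section{The exact continuous relaxation}

As in \cite{YZ}, two assumptions are in force everywhere.

Assumption 1. The loss $f$ is $L_f$-Lipschitz.

Assumption 2. The number $c:=\lambda/\nu$ satisfies $c>L_f$.

\subsection{Lifted stationary points}

\begin{defi}\label{def}
Let $\varepsilon\ge0$. A matrix $X$ is \emph{$\varepsilon$-lifted stationary} if
\[
\|U^T\xi V+c\,\mathscr D(s-z)\|\le\varepsilon
\]
for some $(U,V)\in\mathcal M(X)$, $\xi\in\partial f(X)$,
$s\in\partial\|\cdot\|_1(\sigma(X))$ and $z\in\{0,1\}^n$, where $z_i=1$ if
$\sigma_i(X)>\nu$ and $z_i=0$ if $\sigma_i(X)<\nu$. It is \emph{lifted stationary}
if this holds with $\varepsilon=0$.
\end{defi}

The case $\varepsilon=0$ is \cite[Definition 2.1]{YZ}, with $d_i=z_i+1$ there.

\subsection{A convex criterion for lifted stationarity}

Call $Z=\sum_{i\le r}u_iv_i^T$ \emph{admissible} at $X$ if
$(U,V)\in\mathcal M(X)$ and $\sigma_r(X)\ge\nu\ge\sigma_{r+1}(X)$. Put
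\[
\Phi_r(Y)=r+\frac1\nu\sum_{i>r}\sigma_i(Y),\qquad
\Psi_Z(Y)=r+\frac1\nu\bigl(\|Y\|_*-\langle Z,Y\rangle\bigr).
\]
The function $\Psi_Z$ is the usual convex majorant of DC programming \cite{PL}.
By (F2),
\begin{equation}\label{maj}
\Phi(Y)\le\Phi_r(Y)\le\Psi_Z(Y)\quad\text{for all $Y$, with equalities at $Y=X$.}
\end{equation}

\begin{lemma}\label{crit}
Suppose that $Z$ is admissible at $X$ and
\[
\F(X)\le f(Y)+\lambda\Psi_Z(Y)+\varepsilon\|Y-X\|\quad\text{for all }Y.
\]
Then $X$ is $\varepsilon$-lifted stationary.
\end{lemma}
\begin{proof}
The right side is convex in $Y$ and is minimal at $X$. The sum rule gives
$\xi\in\partial f(X)$ and $S\in\partial\|X\|_*$ with
$\|\xi+c(S-Z)\|\le\varepsilon$. Write $S$ as in (F3), using the pair $(U,V)$ that
defines $Z$. Diagonalize $T$ by orthogonal changes of the columns of $U$ and $V$
beyond the $p$th. Since $r\le p$, this alters neither $X$ nor $Z$. Now
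$U^TSV=\mathscr D(s)$ and $U^TZV=\mathscr D(z)$ with $s,z$ as in Definition
\ref{def}.
\end{proof}

\subsection{Relationship between the two problems}

Exactness needs no stationarity theory. It follows by truncation, a device already
used for rank surrogates by Liu, Bi and Pan \cite{LBP}.

\begin{theorem}
The infima of \eqref{l0} and \eqref{lc} coincide, and so do their sets of global
minimizers.
\end{theorem}
\begin{proof}
Obtain $X'$ from $X$ by setting the singular values below $\nu$ to zero, and let
$e$ be their sum. Then $\|X-X'\|\le e$ and $\lambda\Phi(X)=\lambda\rank X'+ce$, so
\[
\F_{\ell_0}(X')+(c-L_f)e\le\F(X)\le\F_{\ell_0}(X).
\]
Hence the infima agree, and a minimizer of $\F_{\ell_0}$ minimizes $\F$. If $X$
minimizes $\F$, then $e=0$, and $X=X'$ minimizes $\F_{\ell_0}$.
\end{proof}

\section{The algorithm and its convergence analysis}

\subsection{Smoothing approximation}

A \emph{smoothing function} of $f$ is a map
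$\tilde f:\R^{m\times n}\times[0,\bar\mu]\to\R$ with $\tilde f(\cdot,0)=f$ such
that
\begin{itemize}
\item $\tilde f(\cdot,\mu)$ is convex with $(L/\mu)$-Lipschitz gradient for each
$\mu>0$;
\item $\tilde f(X,\cdot)$ is $\kappa$-Lipschitz for each $X$.
\end{itemize}
This is equivalent to \cite[Definition 3.1]{YZ}, whose other conditions follow from
$|\tilde f(\cdot,\mu)-f|\le\kappa\mu$ and the subgradient inequality.

For $\xi=\nabla\tilde f(X,\mu)$ and $\tau>0$, convexity gives
$\tau\|\xi\|^2\le\tilde f(X+\tau\xi,\mu)-\tilde f(X,\mu)\le
\tau L_f\|\xi\|+2\kappa\mu$. Letting $\tau\to\infty$, we get
\begin{equation}\label{grad}
\|\nabla\tilde f(X,\mu)\|\le L_f\qquad\text{for all $X$ and all $\mu>0$.}
\end{equation}

\subsection{SPG algorithm}

Fix $X^0$, $\mu_{-1}=\mu_0\in(0,\bar\mu]$, $\rho>1$, $\omega>1$, $\alpha>0$,
$0<\underline\gamma\le\bar\gamma$ and $q\in\{1,2\}$. Let $r_k$ be the number of
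singular values of $X^k$ that are at least $\nu$. Write $t_k=\mu_k/\gamma_k$ and
\begin{align*}
Q_k(Y)&=\tilde f(X^k,\mu_k)+\langle\nabla\tilde f(X^k,\mu_k),Y-X^k\rangle
+\frac{\|Y-X^k\|^2}{2t_k}+\lambda\Phi_{r_k}(Y),\\
E_k&=\tilde f(X^k,\mu_{k-1})+\lambda\Phi(X^k)+\kappa\mu_{k-1},\qquad
\delta_k=E_k-E_{k+1}.
\end{align*}
Iteration $k=0,1,\dots$ has three steps.
\begin{description}
\item[Step 1] Pick any $\gamma_k\in[\underline\gamma,\bar\gamma]$.
\item[Step 2] Let $X^{k+1}$ be a minimizer of $Q_k$. If
$\tilde f(X^{k+1},\mu_k)+\lambda\Phi_{r_k}(X^{k+1})>Q_k(X^{k+1})$, multiply
$\gamma_k$ by $\rho$ and redo this step.
\item[Step 3] Put $\mu_{k+1}=\mu_k$ if $\delta_k\ge\alpha\mu_k^q$, and
$\mu_{k+1}=\mu_0(k+1)^{-\omega}$ otherwise.
\end{description}
For $q=1$ this is exactly \cite[Algorithm 1]{YZ}, where $\omega$ is called $\sigma$
and $\Phi_{r_k}$ is called $\Phi^{d^k}$.

Step 2 succeeds once $\gamma_k\ge L$, so
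$\Gamma:=\sup_k\gamma_k\le\max\{\bar\gamma,\rho L\}$. By induction
$\mu_k\ge\mu_0(k+1)^{-\omega}$, so $\mu_k$ is nonincreasing. We put
\[
\ell_k=\|X^{k+1}-X^k\|,\qquad \N=\{k:\delta_k<\alpha\mu_k^q\},
\]
and fix a matrix $Z^k$ of rank $r_k$ that is admissible at $X^k$.

\subsection{Convergence analysis}

Lemma \ref{basic} records what follows directly from the three steps. The energy
$E_k$ and the splitting of the indices by $\N$ come from \cite{BC,YZ}. Lemma
\ref{key} is the main inequality, and Proposition \ref{limit} is its limiting form.

\begin{lemma}\label{basic}
With $B=2(L_f+c\sqrt n)$, we have:
\begin{itemize}
\item[(i)] $E_{k+1}\le Q_k(X^{k+1})+\kappa\mu_k\le Q_k(X^k)+\kappa\mu_k\le E_k$
and $0\le\F(X^k)\le E_k$. In particular $\delta_k\ge0$ and $\sum_k\delta_k\le E_0$.
\item[(ii)] $\ell_k\le Bt_k$.
\item[(iii)] $\N$ is infinite, $\mu_k\to0$, and $\sum_{k\in\N}\ell_k<\infty$.
\end{itemize}
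\end{lemma}
\begin{proof}
(i) The first two inequalities come from Step 2 and $\Phi\le\Phi_{r_k}$. The others
hold because $Q_k(X^k)=\tilde f(X^k,\mu_k)+\lambda\Phi(X^k)$ and
$\tilde f(X^k,\mu)+\kappa\mu$ is nondecreasing in $\mu$.

(ii) By (F1), $\lambda\Phi_{r_k}$ is $c\sqrt n$-Lipschitz. So
$Q_k(X^{k+1})\le Q_k(X^k)$ and \eqref{grad} give
$\ell_k^2/(2t_k)\le(L_f+c\sqrt n)\ell_k$.

(iii) If $\N$ were finite, $\mu_k$ would be eventually constant and
$\sum\delta_k$ would diverge. For consecutive elements $j<k$ of $\N$ we have
$\mu_k=\mu_0(j+1)^{-\omega}$. Hence $\mu_k\to0$ and $\sum_{k\in\N}\mu_k<\infty$.
Now use (ii).
\end{proof}

We next test the model along a segment, as Nesterov \cite{N} does for convex
problems.

\begin{lemma}\label{key}
For all $Y$ and all $\beta\in(0,1/t_k]$,
\begin{equation}\label{eq:key}
E_k\le f(Y)+\lambda\Psi_{Z^k}(Y)+\frac\beta2\|Y-X^k\|^2
+\frac{\delta_k}{\beta t_k}+2\kappa\mu_k .
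\end{equation}
\end{lemma}
\begin{proof}
The function $H=\tilde f(\cdot,\mu_k)+\lambda\Psi_{Z^k}+\kappa\mu_k$ is convex, and
$H(X^k)\le E_k$. By \eqref{maj} and the convexity of $\tilde f(\cdot,\mu_k)$, we
have $Q_k+\kappa\mu_k\le H+\|\cdot-X^k\|^2/(2t_k)$. Comparing the minimizer
$X^{k+1}$ of $Q_k$ with $X^k+\beta t_k(Y-X^k)$ therefore gives
\[
E_k-\delta_k=E_{k+1}\le(1-\beta t_k)E_k+\beta t_kH(Y)
+\frac{\beta^2t_k}2\|Y-X^k\|^2 .
\]
Rearrange, divide by $\beta t_k$, and use $\tilde f(Y,\mu_k)\le f(Y)+\kappa\mu_k$.
\end{proof}

\begin{prop}\label{limit}
Suppose that $X^k\to\bar X$ and $\limsup 2\delta_k/t_k\le\varepsilon^2$ along a
subsequence. Then $\bar X$ is $\varepsilon$-lifted stationary.
\end{prop}
\begin{proof}
Refine the subsequence so that $r_k$ is constant and the orthogonal matrices
defining $Z^k$ converge. Then $Z^k\to Z$, and $Z$ is admissible at $\bar X$. Since
$t_k\to0$ and $\F(X^k)\le E_k$, inequality \eqref{eq:key} yields
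\[
\F(\bar X)\le f(Y)+\lambda\Psi_Z(Y)+\frac\beta2\|Y-\bar X\|^2
+\frac{\varepsilon^2}{2\beta}\qquad\text{for all $Y$ and all $\beta>0$.}
\]
The infimum over $\beta$ of the last two terms is $\varepsilon\|Y-\bar X\|$, so
Lemma \ref{crit} applies.
\end{proof}

\begin{theorem}\label{main}
Let $\{X^k\}$ be any SPG sequence.
\begin{itemize}
\item[(i)] If $q=1$, then $\sum\ell_k<\infty$, and $X^k$ converges to a
$\sqrt{2\alpha\Gamma}$-lifted stationary point of \eqref{lc}.
\item[(ii)] If $q=2$, then all accumulation points of $\{X^k\}$ are lifted
stationary.
\end{itemize}
\end{theorem}
\begin{proof}
(i) For $k\notin\N$ we have $\ell_k\le Bt_k\le B\delta_k/(\alpha\underline\gamma)$.
So $\sum\ell_k<\infty$ by Lemma \ref{basic}, and $X^k$ converges. On the infinite
set $\N$ we have $\delta_k/t_k<\alpha\Gamma$. Apply Proposition \ref{limit}.

(ii) Suppose that an accumulation point $\bar X$ is not lifted stationary. By
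Proposition \ref{limit}, there is $\eta>0$ such that $\delta_k\ge\eta t_k$, and
hence $\ell_k\le B\delta_k/\eta$, for all large $k$ with $\|X^k-\bar X\|<\eta$.
Take a large $K$ with
\[
\|X^K-\bar X\|+\frac B\eta\sum_{k\ge K}\delta_k<\eta .
\]
By induction, $\|X^k-\bar X\|<\eta$ and $\delta_k\ge\eta t_k$ for all $k\ge K$. But
$\delta_k/t_k<\alpha\Gamma\mu_k\to0$ along $\N$, a contradiction.
\end{proof}

To get convergence and exact stationarity together, we show that the majorant is
eventually accurate to second order. The computation is a version of the curvature
lemma of sparse principal component analysis \cite{VCLR}.

\begin{lemma}\label{tight}
There are $r$ and $b>0$ such that, for all large $k$,
\[
r_k=r,\qquad \lambda\Psi_{Z^k}\le\lambda\Phi_r+b\|\cdot-X^k\|^2,\qquad
\ell_k^2\le8t_k\delta_k .
\]
\end{lemma}
\begin{proof}
Let $W=X^k-t_k\nabla\tilde f(X^k,\mu_k)$. Up to a constant, $Q_k(Y)$ equals
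$c\sum_{i>r_k}\sigma_i(Y)+\|Y-W\|^2/(2t_k)$. By (F1), replacing $\|Y-W\|$ with
$\|\sigma(Y)-\sigma(W)\|$ gives a lower bound, which is attained when $Y$ has the
singular vectors of $W$. Minimizing this bound coordinatewise over $\R^n_+$ gives a
unique vector, and this vector is nonincreasing. Therefore
\begin{equation}\label{prox}
\sigma_i(X^{k+1})=
\begin{cases}\sigma_i(W),&i\le r_k,\\ \max\{\sigma_i(W)-ct_k,0\},&i>r_k.\end{cases}
\end{equation}
By (F1) and \eqref{grad}, $\sigma_i(W)\le\sigma_i(X^k)+ct_k$. Thus a singular value
below $\nu$ never increases. So $r_k$ is nonincreasing and equals some $r$ from an
index $K$ on. For $k\ge K$,
\[
\sigma_r(X^k)-\sigma_{r+1}(X^k)\ge g:=\nu-\sigma_{r+1}(X^K)>0 .
\]

Given $Y$, form $Z'=\sum_{i\le r}u_i'v_i'^T$ from its leading singular vectors, and
put $D=Z'-Z^k$. Because of the gap, the vectors defining $Z^k$ are also leading
singular vectors of $X^k-gZ^k$. By (F2) and $\|Z'\|=\|Z^k\|$, we get
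$\langle D,X^k\rangle\le g\langle D,Z^k\rangle=-\frac g2\|D\|^2$. Hence
\[
\nu\bigl(\Psi_{Z^k}(Y)-\Phi_r(Y)\bigr)=\langle D,Y\rangle
\le\|D\|\,\|Y-X^k\|-\frac g2\|D\|^2\le\frac{\|Y-X^k\|^2}{2g}.
\]
This is the second claim, with $b=c/(2g)$.

The function $\hat Q=Q_k+\lambda(\Psi_{Z^k}-\Phi_r)$ is $(1/t_k)$-strongly convex,
and $Q_k\le\hat Q\le Q_k+b\|\cdot-X^k\|^2$. So
\[
2Q_k(X^{k+1})\le2\hat Q\Bigl(\frac{X^k+X^{k+1}}2\Bigr)
\le Q_k(X^k)+Q_k(X^{k+1})+b\ell_k^2-\frac{\ell_k^2}{4t_k}.
\]
By Lemma \ref{basic}(i), $(\frac1{4t_k}-b)\ell_k^2\le\delta_k$. As $t_k\to0$, the
third claim follows.
\end{proof}

We use the \L ojasiewicz inequality of Bolte, Daniilidis and Lewis
\cite[Theorem 3.1]{BDL} in its usual uniform form. This form follows by covering
$\mathcal K\cap G^{-1}(\bar g)$ with finitely many neighborhoods.
\begin{itemize}
\item[(\L)] Let $G:\R^{m\times n}\to\R$ be continuous and semialgebraic, let
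$\mathcal K$ be compact, and let $\bar g\in\R$. There are $\theta\in[\frac12,1)$ and
$C,\epsilon>0$ such that $(G(Y)-\bar g)^\theta\le C\|\zeta\|$ whenever
$Y\in\mathcal K$, $0<G(Y)-\bar g<\epsilon$, and $\zeta$ is a Fr\'echet subgradient
of $G$ at $Y$.
\end{itemize}
We apply it at an auxiliary point near $X^k$, a Br\o ndsted--Rockafellar device
also used in \cite[Lemma 2.2]{XLP}. The final summation is the classical one; see
\cite{AMA}.

\begin{theorem}\label{whole}
Let $q=2$ and let $f$ be semialgebraic. Then every bounded SPG sequence has finite
length and converges to a lifted stationary point of \eqref{lc}.
\end{theorem}
\begin{proof}
By Theorem \ref{main}(ii) and Lemma \ref{basic}(iii), it suffices to prove that
$\sum_{k\notin\N}\ell_k<\infty$. Take $r$ from Lemma \ref{tight}. The function
$G=f+\lambda\Phi_r$ is continuous, nonnegative and semialgebraic. Put
$\bar g=\lim E_k$, $e_k=E_k-\bar g$ and $\eta_k=\sqrt{\delta_k/t_k}$.

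Let $k\notin\N$ be large. Then $e_k\ge\delta_k\ge\alpha\mu_k^2>0$, so
$\mu_k\le\eta_k^2/(\alpha\underline\gamma)$. Lemma \ref{key} with $\beta=1$ and
Lemma \ref{tight} give a constant $A>0$, independent of $k$, with
\[
E_k\le G(Y)+A\|Y-X^k\|^2+A\eta_k^2\qquad\text{for all }Y .
\]
Let $Y^k$ minimize $G+2A\|\cdot-X^k\|^2$. Then
\[
G(Y^k)+2A\|Y^k-X^k\|^2\le G(X^k)=\F(X^k)\le E_k ,
\]
so the $Y^k$ lie in a fixed compact set. The two displays together give
\[
\|Y^k-X^k\|\le\eta_k,\qquad e_k-2A\eta_k^2\le G(Y^k)-\bar g\le e_k .
\]
Moreover, $4A(X^k-Y^k)$ is a Fr\'echet subgradient of $G$ at $Y^k$. Either
$e_k\le4A\eta_k^2$, or $G(Y^k)-\bar g\ge e_k/2$ and (\L) gives
$(e_k/2)^\theta\le4AC\eta_k$. Since $e_k\le1$ and $\theta\ge\frac12$, in both cases
$e_k^\theta\le C'\eta_k$ with $C'$ independent of $k$. By Lemma \ref{tight},
\[
\ell_k\le\sqrt8\,\frac{\delta_k}{\eta_k}
\le\sqrt8\,C'\,\frac{e_k-e_{k+1}}{e_k^\theta}
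\le\sqrt8\,C'\int_{e_{k+1}}^{e_k}x^{-\theta}\,dx .
\]
These integrals have a finite sum because $\theta<1$.
\end{proof}

\section{Counterexamples}

This section shows the limits of the results above. Besides Assumptions 1 and 2 and
a smoothing function, \cite{YZ} requires the global minimizers to be bounded. Both
losses below are coercive, so they meet this requirement too.

\subsection{The original algorithm}

\begin{prop}\label{ex1}
Let $q=1$ and $m=n=1$, and fix $\lambda$, $\nu$ and the parameters
$\mu_0,\rho,\omega,\alpha,\underline\gamma,\bar\gamma$. Let
$0<a<\min\{c,\sqrt{\alpha\underline\gamma}\}$. For $f(x)=a|x-M|$, with a suitable
$M$, smoothing function and starting point, the iterates converge to a point that is
not $\varepsilon$-lifted stationary for any $\varepsilon<a$.
\end{prop}
\begin{proof}
Put $S=\mu_0(2+\sum_{j\ge1}j^{-\omega})$, $M=2\nu+aS/\underline\gamma+\mu_0$,
$J=[2\nu,M-\mu_0]$ and $X^0=2\nu$. Let
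$\tilde f(x,\mu)=a((x-M)^2+\mu^2)/(2\mu)$ if $|x-M|<\mu$, and
$\tilde f(x,\mu)=f(x)$ otherwise. This is a smoothing function with $L=a$ and
$\kappa=a/2$. For $x\in J$ and $\mu\le\mu_0$ it has value $a(M-x)$ and slope $-a$.

We claim that $X^{k+1}=X^k+at_k\in J$ for all $k$. Assume this for the indices
$j<k$. For these, $\delta_j=a^2t_j+\kappa(\mu_{j-1}-\mu_j)$, which is less than
$\alpha\mu_j$ if $\mu_j=\mu_{j-1}$. So one of any two consecutive indices below $k$
lies in $\N$. Hence $\mu_j\le\mu_0(j-1)^{-\omega}$ for $2\le j\le k$, and
$\sum_{j\le k}t_j\le S/\underline\gamma$. Since $r_k=1$ and $\Phi_1$ is constant,
$X^{k+1}=X^k+at_k$, and this point lies in $J$.

The iterates thus increase to a point of $J$. There Definition \ref{def} forces
$s=z=1$ and $\xi=-a$.
\end{proof}

This refutes Proposition 3.8 and Theorem 3.9 of \cite{YZ}. The proof there drops the
term $\gamma_k\mu_k^{-1}(X^{k+1}-X^k)$ when passing to the limit in its equation
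(3.37). In our example that term always equals $a$.

If $\underline\gamma=\bar\gamma$, no backtracking occurs in the example, so
$\Gamma=\underline\gamma$. For large $c$ we may then take $a$ arbitrarily close to
$\sqrt{\alpha\Gamma}$. The bound in Theorem \ref{main}(i) is therefore sharp up to
the factor $\sqrt2$.

\subsection{Arbitrary smoothing parameters}

The next example places a spiral of the classical ``Mexican hat'' type \cite{AMA} on
the matrices of rank one, where a convex loss can produce it. A spiral for a
different smoothing method, with a fixed schedule, appears in \cite{T1}.

\begin{prop}\label{ex2}
Let $m=n=3$, $\lambda=2$, $\nu=\frac12$, $\bar\mu=1$ and
$\underline\gamma=\bar\gamma=2$. There are a coercive convex $3$-Lipschitz loss
$f\ge0$, a smoothing function and a point $X^0$ with the following property. For
every sequence $\mu_k\in(0,\bar\mu]$, the iterates of Steps 1 and 2 are bounded and
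do not converge to a lifted stationary point.
\end{prop}
\begin{proof}
\emph{A spiral on the sphere.} Let $h$ and $\vartheta$ be the height and longitude
of a unit vector $u\in\R^3$. On the band $0<h\le\frac12$ put
\[
y=1/h,\qquad w=y-\vartheta,\qquad \psi=\exp(-y-2\cos w).
\]
As $h\downarrow0$, $\psi$ vanishes with all its derivatives. So it extends to a
smooth even function $\psi\ge0$ on the sphere, whose gradient we call $v=v(u)$. On
the band,
\[
v=\psi\,[(2\sin w-1)\nabla y-2\sin w\,\nabla\vartheta],
\]
where $\nabla y$ and $\nabla\vartheta$ are orthogonal and have length at least $1$.
Hence $v\ne0$ there. Also $\langle v,\nabla w\rangle\le-\psi$ for $w\in[-1,0]$, and
$\langle v,\nabla w\rangle\ge\psi$ for $w\in[1,2]$.

Consider steps
\begin{equation}\label{sph}
u^+=\frac{u-\tau v}{\|u-\tau v\|},\qquad 0<\tau\le\eta,
\end{equation}
along which $\vartheta$ is followed continuously. We have $\|v\|=O(\psi y^2)$, the
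first two derivatives of $w$ are $O(y^3)$, and $\psi y^j$ is bounded for each $j$.
So for small $\eta$ the following holds uniformly on $0<h\le\frac14$. The step has
length at most $h/2$, does not increase $\psi$, and changes $w$ by at most $1$.
Moreover,
\[
w^+-w=-\tau\langle v,\nabla w\rangle+O(\tau^2\psi^2y^7),
\]
with an error of modulus at most $\tau\psi$.

Start at the point $u^0$ with $y=\vartheta=4$. Then $e^{-y-2}\le\psi\le e^{-6}$ keeps
$h$ in $(0,\frac14]$. Also $w$ stays in $[-1,2]$, since it cannot decrease from
$[-1,0]$ or increase from $[1,2]$. If the iterates $u^k$ converge, then so do their
longitudes, and $y=w+\vartheta$ stays bounded. Thus \emph{no sequence of steps
\eqref{sph} from $u^0$ converges to a zero of $v$.}

\emph{The loss.} The compact set
$\mathcal S=\{\varrho uu^T:1\le\varrho\le2,\ \|u\|=1\}$ lies in the ball
$\|X-I\|<2$. Choose a smooth $P\ge0$, compactly supported in this ball, that equals
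$\psi(u(X))$ near $\mathcal S$. Here $u(X)$ is a leading unit eigenvector of
$X+X^T$. Let $\chi(x)=x^2/2$ for $x\le2$ and $\chi(x)=2x-2$ for $x>2$, and put
\[
f(X)=\chi(\|X-I\|)+\eta P(X).
\]
The first term has Hessian equal to the identity on the ball. So for small $\eta$,
$f$ is convex, coercive and $3$-Lipschitz, its gradient is $2$-Lipschitz, and
$\eta\|v\|\le1$. Take $\tilde f(\cdot,\mu)=f$ and $X^0=u^0(u^0)^T$. At
$X=\varrho uu^T\in\mathcal S$, differentiating the simple eigenvector gives
\[
\nabla f(X)=X-I+\frac\eta{2\varrho}(uv^T+vu^T).
\]

\emph{The iteration.} Let $X^k=\varrho uu^T\in\mathcal S$, so that $r_k=1$, and let
$t=t_k\le\frac12$. Put $a=(1-t)\varrho\ge\frac12$ and
$b=t\eta\|v\|/(2\varrho)\le t/2$. Let $\zeta\in[a,a+b]$ be the positive root of
$\zeta^2=a\zeta+b^2$. The symmetric matrix $W=X^k-t\nabla f(X^k)$ has eigenvalues
\[
t+\zeta\in[1,2],\qquad t,\qquad t+a-\zeta\in[0,t].
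\]
Its leading eigenvector is $u-\tau v$ with $\tau=t\eta/(2\varrho\zeta)\le\eta$.
Since $c=4$, formula \eqref{prox} shows that $X^{k+1}$ has rank one. It is therefore
the best rank-one approximation $(t+\zeta)u^+(u^+)^T$ of $W$.

So the iterates stay in $\mathcal S$, and their directions $u^k$ follow \eqref{sph}.
If $X^k\to\bar X=\varrho uu^T$, then $u^k$ converges to one of $\pm u$, because its
steps have length at most $\frac18$. Hence $v(u)\ne0$. If $\bar X$ were lifted
stationary, Definition \ref{def} would force $s_1=z_1=1$, and so
$0=\nabla f(\bar X)u=(\varrho-1)u+\eta v/(2\varrho)$. This is impossible, as
$v\perp u$.
\end{proof}

\end{document}
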